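\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\QR}{\mathsf{QR}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\paragraph}[1]{\smallskip\noindent{\bf #1}~}

\begin{document}
\title{Superlinear Trade-offs in the\\ Communication Complexity of Secure Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Three parties connected by private links can compute any function with perfect security against one passive corruption. The known lower bounds on their communication are linear in the length of the inputs and outputs.

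We prove a superlinear lower bound in this model, in the form of a trade-off between links. Alice and Bob hold $n$-bit squares $x,y$ modulo a prime, and Charlie is to learn $y$ and whether $x+y$ is a square. The Bob--Charlie link must carry $n$ bits, and $n+1$ are enough. We show that if it carries $n+\Delta$ bits on uniform inputs, then each of the other two links carries $\Omega(n^2/(\Delta+1))$ bits. This holds for any number of rounds, and also under amortization. For a related family of functions the trade-off is tight up to a constant factor. The proof turns a cheap link into a correlation that survives many steps of a random walk on the transcripts of the other two links.

The same walk gives a quadratic trade-off for conditional disclosure of secrets, with no linearity assumption. For an explicit predicate and perfect privacy, if one party sends $b\le n/100$ bits then the other must send $\Omega(n^2/(b+1))$.

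Finally, we give a polynomial-time \emph{Boolean} function of two $n$-bit inputs for which Charlie must exchange $(2+c)n$ bits in every perfectly secure interactive protocol, for an absolute constant $c>0$. This answers a question of Data, Prabhakaran and Prabhakaran.
\end{abstract}

\section{Introduction}

Every function can be computed with information-theoretic security when a majority of the parties is honest \cite{BGW88,CCD88}. How much communication this takes is poorly understood, even for three parties. In particular, it is not known whether security ever raises the cost by more than a constant factor over that of sending the inputs and outputs.

Data, Prabhakaran and Prabhakaran \cite{DPP14,DPP16} studied this question in its simplest fully interactive form. Alice and Bob have inputs, Charlie receives the output, and no single party may learn anything else. They proved a lower bound for each of the three links. For several functions they found one protocol that meets all three bounds, and they called such a protocol \emph{communication-ideal}. They asked which functions have one. They also asked for an explicit Boolean function for which Charlie's communication significantly exceeds the total input length.

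Their bounds are sums of a few information measures of the inputs and the output. Such bounds cannot be superlinear, and for a Boolean function they give only $2n+O(1)$ on Charlie's two links. There is also a general obstacle. Protocols for a circuit have cost linear in its size, so a superlinear bound on the \emph{total} communication for an explicit function would be a superlinear circuit lower bound.

This obstacle does not apply when the links are considered separately, as they are in \cite{DPP14}. A protocol that evaluates a circuit gate by gate is under no obligation to keep any one link near its optimum. We show that doing so can force the other links to be quadratically long.

\subsection{Results and Techniques}

Our results on three-party protocols assume perfect security against one passively corrupt party. The number of rounds is unrestricted. We bound the entropies of the transcripts $M_{12}$ (Alice--Bob), $M_{23}$ (Bob--Charlie) and $M_{31}$ (Charlie--Alice), and hence their expected lengths.

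Let $q\equiv 3\pmod 4$ be a large prime and let $n=\log((q-1)/2)$. In the function $\QR$, Alice and Bob hold nonzero squares $x,y\in\F_q$, and Charlie learns $y$ and whether $x+y$ is a square. One protocol for $\QR$ uses $n+1$ bits on the Bob--Charlie link, where $n$ are necessary. Another uses at most $2n+2$ bits on every link. We show the following.

\begin{itemize}
\item \emph{A quadratic trade-off} (Theorem~\ref{thm:qr}). Suppose a protocol for $k\ge1$ instances of $\QR$ has $H(M_{23})=k(n+\Delta)$ on uniform inputs. Then
\[ H(M_{31}),\ H(M_{12})\ \ge\ k\cdot\frac{n^2}{120(\Delta+1)}, \]
and the protocol needs as many random bits. So a Bob--Charlie link of $(1+o(1))n$ bits forces superlinear communication, and one of $n+O(1)$ bits forces quadratic communication.

\item \emph{Tight superlinear bounds} (Theorem~\ref{thm:bch}). For each $2\le m\le n$ there is an explicit function with $n$-bit inputs, again revealing $y$ and one more bit, with the following property. Subject to $H(M_{23})\le n+n/m$ on uniform inputs, the optimal cost of each other link is $\Theta(mn)$.

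\item \emph{An explicit Boolean function} (Theorem~\ref{thm:explicit}). There are a constant $c>0$ and a polynomial-time Boolean function of two $n$-bit inputs for which every protocol has $H(M_{31})+H(M_{23})\ge(2+c)n$. Either link alone can be brought down to $n+1$ bits.

\item \emph{Conditional disclosure of secrets} (Theorem~\ref{thm:qrcds}). Consider the predicate ``$x+y$ is a square.'' If Bob sends $c_B\le n/100$ bits in a perfectly private scheme, then Alice sends at least $n^2/(75(c_B+5))$ bits. The scheme may be non-linear, and may err with probability $1/4$.
\end{itemize}

To our knowledge, the first and last of these are the first superlinear lower bounds, even as trade-offs, for general protocols in their respective models. They are not bounds on the optimal total communication, which is $O(n)$ for $\QR$. The Boolean bound places no condition on any link, but it is for a single instance, and its constant $c$ is small.

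The proofs have three ingredients.

\begin{itemize}
\item If three transcripts are pairwise consistent, then together they form an execution of the protocol (Lemma~\ref{lem:structure}). We use this to turn a protocol into a system of unit vectors whose inner products never have the wrong sign. The inner products are large when the protocol has little excess communication.

\item The pair $(M_{12},M_{31})$ determines Alice's input $x$, while neither transcript alone reveals anything about it. View the possible pairs as the edges of a bipartite graph, labelled by $x$. A random walk on this graph reads independent uniform labels. If Bob's link has excess $\Delta$, then the two endpoints of a $2t$-step walk determine a correlation of $2^{-O(t(\Delta+1))}$ with the product of the rows of the function that were read. For $\QR$ such products are nearly orthogonal, so the endpoints must carry substantial information about the labels, until $t$ is of order $n/(\Delta+1)$. This forces the graph to have $2^{\Omega(tn)}$ vertices (Lemma~\ref{lem:walk}).

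\item For a Boolean function we compare two independent values of $M_{12}$. If Charlie's links are nearly as short as the inputs, this produces a relabelling of the rows and columns under which the function is correlated with itself. A two-source non-malleable extractor has no such relabelling (Theorem~\ref{thm:boolean}).
\end{itemize}

\subsection{Related Work}

Feige, Kilian and Naor \cite{FKN94} introduced the non-interactive version of the model, now called private simultaneous messages (PSM). Applebaum, Holenstein, Mishra and Shayevitz \cite{AHMS20} repaired a gap in their lower bound and proved that most Boolean functions need $3n-O(\log n)$ bits. They obtained similar bounds for a function with polynomial-size circuits and, under complexity assumptions, for a polynomial-time function. This partly answered the question of \cite{DPP14}. Our Boolean bound has a smaller constant, but it is unconditional for a uniform polynomial-time function and it allows interaction.

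For interactive protocols, Damg\r{a}rd, Larsen and Nielsen \cite{DLN19} proved bounds that are linear in the input length for each party. Superlinear PSM bounds are known when the number of parties grows \cite{BR22,HW26}. In the other direction, Ball, Podolskii and Prior \cite{BPP26} recently showed that every Boolean function has a PSM protocol of cost $2^{O(\log^2 n)}$. This rules out the exponential cost that was considered plausible in \cite{DPP14}.

Conditional disclosure of secrets (CDS) was introduced in \cite{GIKM00}. Gay, Kerenidis and Wee \cite{GKW15} proved trade-offs between the two message lengths, which are strong for linear reconstruction. The lower bounds for general schemes that we know of \cite{GKW15,AARV17,AHMS20,AV21,HM26} are at most linear in the input length. Exponential trade-offs are known for two-server private information retrieval with short answers \cite{GKST06,KdW04}. Those proofs use one query distribution that works for all databases. A secure protocol may be tailored to a single function, so they do not carry over directly.

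We borrow several ideas. Square roots of transcript probabilities come from \cite{BJKS04}, and the passage from low information cost to high correlation is in the spirit of \cite{BW12}. Growth in a graph whose edges are labelled by inputs underlies \cite{GKST06}. Comparing two choices of the shared randomness is the method of \cite{FKN94,AHMS20}, which we combine with a Cauchy--Schwarz step as in \cite{BNS92}. Our CDS proof starts from a collision statistic, as in \cite{AARV17,AV21}, and from Newman's sampling argument \cite{New91}. The hard functions come from small-bias spaces \cite{NN93,AGHP92} and from Li's non-malleable extractor \cite{Li23}.

\section{Preliminaries}

\paragraph{Notation.}
Logarithms are to base 2, and Boolean functions take values in $\{\pm1\}$. We view a function on $\X\times\Y$ as a matrix with rows indexed by $\X$. We write $p(\cdot)$ for probabilities under the distribution in use, and $D(\cdot\|\cdot)$ for relative entropy. The three transcripts are abbreviated as
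\[ R=M_{12},\qquad A=M_{31},\qquad B=M_{23}. \]

\paragraph{Protocols.}
We use the model of \cite{DPP14}. Alice has $x\in\X$, Bob has $y\in\Y$, and both sets are finite. The parties have independent private randomness and no setup. In each round, each party sends messages drawn from a distribution that depends on its input and on the earlier messages on its two links. The protocol ends with probability 1. Charlie then computes an output from $A$ and $B$.

Let $P_{xy}$ be the law of $(R,A,B)$ on inputs $(x,y)$. Grouping the probabilities of the messages by sender gives nonnegative functions $\alpha_x,\beta_y,\gamma$ with
\begin{equation}\label{eq:factor}
P_{xy}(r,a,b)=\alpha_x(r,a)\,\beta_y(r,b)\,\gamma(a,b).
\end{equation}

\paragraph{Secure Computation.}
A protocol is \emph{secure} for a function $f$ if Charlie outputs $f(x,y)$ with probability 1 and, under $P_{xy}$,
\begin{itemize}
\item the law of $(R,A)$ depends only on $x$;
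\item the law of $(R,B)$ depends only on $y$;
\item the law of $(A,B)$ depends only on $f(x,y)$.
\end{itemize}
This is the definition of \cite{DPP14} for any input distribution with full support. A perfect PSM protocol is a special case, in which Alice first sends the shared randomness to Bob. We write $f^k$ for $k$ instances of $f$ on separate inputs.

\paragraph{Communication Complexity and Entropy.}
As in \cite{DPP14}, messages belong to prefix-free codes determined by the history of their link. The entropy of a transcript is then at most its expected length. We assume that the expected lengths are finite. A protocol is \emph{communication-ideal} if it minimizes $H(R)$, $H(A)$ and $H(B)$ at once among secure protocols.

\paragraph{Normal Form.}
A function is in \emph{normal form} if its rows are distinct and its columns are distinct. Join two rows if some value occurs in both. The function is \emph{row-connected} if the resulting graph is connected, and \emph{column-connected} is defined in the same way.

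\paragraph{Conditional Disclosure of Secrets.}
In a CDS scheme for $F:\X\times\Y\to\{\pm1\}$, Alice has $x$ and Bob has $y$. They share a secret $s\in\{\pm1\}$ and randomness. They send $c_A$ and $c_B$ bits to a referee who knows $x$ and $y$. The scheme has \emph{error} $e$ if, whenever $F(x,y)=1$, the referee recovers either value of $s$ with probability at least $1-e$. It has \emph{leakage} $\ell$ if, whenever $F(x,y)=-1$, the laws of the pair of messages for the two secrets are within statistical distance $\ell$. Perfect privacy means leakage 0.

\subsection*{Biased and Non-Malleable Functions}

Our general bounds are stated in terms of two properties.

\begin{defn}
A function $F:\X\times\Y\to\{\pm1\}$ is $(w,\varepsilon)$-\emph{biased} if, for every nonempty $S\subseteq\X$ with $|S|\le w$,
\[ \Big|\frac1{|\Y|}\sum_{y\in\Y}\prod_{x\in S}F(x,y)\Big|\le\varepsilon. \]
\end{defn}

\begin{defn}
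A function $F:\{0,1\}^n\times\{0,1\}^n\to\{\pm1\}$ is $\varepsilon$-\emph{non-malleable} if
\[ \Big|\sum_{x\in S,\,y\in T}F(x,y)\,F(\sigma(x),\tau(y))\Big|\le\varepsilon\,2^{2n} \]
for all $S,T\subseteq\{0,1\}^n$ and all maps $\sigma:S\to\{0,1\}^n$ and $\tau:T\to\{0,1\}^n$, at least one of which has no fixed point.
\end{defn}

\section{Lower Bounds on Communication Complexity}\label{sec:lb}

Section~\ref{sec:basic} collects the facts about protocols that we need. Section~\ref{sec:walk} proves the trade-off, Section~\ref{sec:boolean} treats Boolean functions, and Section~\ref{sec:cds} treats CDS.

\subsection{Preliminary Lemmas}\label{sec:basic}

The first two parts of the next lemma are from \cite{DPP14}. Appendix~\ref{app:proofs} proves all three.

\begin{lem}\label{lem:structure}
Consider a secure protocol for $f$.
\begin{enumerate}
\item The law of $R$ is the same for all inputs. So is the law of $A$ if $f$ is row-connected, and the law of $B$ if $f$ is column-connected.
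\item If $f$ is in normal form, there are functions $\xi,\eta,\zeta$ such that, in every execution, $x=\xi(R,A)$, $y=\eta(R,B)$ and $f(x,y)=\zeta(A,B)$.
\item Let $f$ be in normal form and let the inputs be uniform. If $p(r,a)$, $p(r,b)$ and $p(a,b)$ are all positive, then $\zeta(a,b)=f(\xi(r,a),\eta(r,b))$.
\end{enumerate}
\end{lem}

Suppose that $f$ is in normal form and that $(X,Y)$ is uniform on $\X\times\Y$. By privacy, $Y$ is independent of $(X,R,A)$, and $X$ is independent of $(Y,R,B)$. With part 2 of the lemma, this gives
\begin{equation}\label{eq:naive}
H(B\mid R,A)\ge\log|\Y|,\qquad H(A\mid R,B)\ge\log|\X|.
\end{equation}

We will use the information inequality for protocols.

\begin{lem}[\cite{DPP14}]\label{lem:info}
In any protocol with independent inputs, $I(B;R\mid A)\le I(B;R)$.
\end{lem}

The last lemma converts relative entropy into an inner product.

\begin{lem}\label{lem:overlap}
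For distributions $P,P_1,P_2$ on a countable set,
\[ \sum_z\sqrt{P_1(z)P_2(z)}\ \ge\ 2^{-\frac12\left(D(P\|P_1)+D(P\|P_2)\right)}. \]
\end{lem}
\begin{proof}
The left side is at least $\E_{z\sim P}\big[\sqrt{P_1(z)P_2(z)}/P(z)\big]$. Apply Jensen's inequality to the logarithm.
\end{proof}

\subsection{A Walk on Transcripts and a Trade-off Between Links}\label{sec:walk}

For $F:\X\times\Y\to\{\pm1\}$ and $(x,y)\in\X^k\times\Y^k$, put $F_k(x,y)=\prod_{j=1}^kF(x_j,y_j)$. The following lemma is our main tool. It does not refer to protocols.

\begin{lem}\label{lem:walk}
Let $F$ be $(w,2^{-\lambda})$-biased. Let $(X,U,V)$ be discrete random variables such that $X$ is uniform on $\X^k$, independent of $U$, and independent of $V$. Let $Y$ be uniform on $\Y^k$ and independent of $(X,U,V)$. Let $\phi_y(u)$ and $\psi_y(v)$ be vectors of norm at most 1 in a real Hilbert space, and suppose that $\psi_y(v)=0$ whenever $v$ lies outside a fixed set $\mathcal V$ of size $M$. If
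\[ \E\big[F_k(X,Y)\,\ip{\phi_Y(U)}{\psi_Y(V)}\big]\ \ge\ 2^{-kd}, \]
then every integer $t\ge1$ with $4t\le w$ and $8td+2\le\lambda$ satisfies
\[ \log M\ \ge\ \frac k2\Big(t\log\frac{|\X|}{2t}-\lambda-2\Big). \]
\end{lem}

\begin{proof}
Put $\delta=2^{-kd}$ and $\kappa=(2t/|\X|)^t$. If $\kappa>1$ the claimed bound is negative, so assume $\kappa\le1$.

\emph{Step 1: the correlation survives a walk.}
Give vector-valued functions of $U$, and of $V$, their $L^2$ inner products. For each $y$ define a contraction $W_y$, with adjoint $W_y^*$, by
\[ (W_yg)(u)=\E[F_k(X,y)\,g(V)\mid U=u],\qquad (W_y^*h)(v)=\E[F_k(X,y)\,h(U)\mid V=v]. \]
The hypothesis says that $\E_y\ip{\phi_y}{W_y\psi_y}\ge\delta$. Since $\|\phi_y\|\le1$, we get $\E_y\|W_y\psi_y\|\ge\delta$.

If $L$ is a bounded positive semidefinite operator and $\|\psi\|\le1$, then $\ip{\psi}{L^t\psi}\ge\ip{\psi}{L\psi}^t$. This is Jensen's inequality for the spectral measure of $\psi$, with any missing mass placed at 0. Taking $L=W_y^*W_y$ and averaging over $y$ gives
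\begin{equation}\label{eq:power}
\E_y\ip{\psi_y}{(W_y^*W_y)^t\psi_y}\ \ge\ \E_y\|W_y\psi_y\|^{2t}\ \ge\ \delta^{2t}.
\end{equation}

Now define a walk that does not depend on $y$. Draw $V_0$ from the law of $V$. For $i=1,\dots,t$, draw $(X_{2i-1},U_i)$ from the law of $(X,U)$ given $V=V_{i-1}$, and then draw $(X_{2i},V_i)$ from the law of $(X,V)$ given $U=U_i$. Each label is uniform given everything drawn in earlier steps, because $X$ is independent of $U$ and independent of $V$. Hence $\bar X=(X_1,\dots,X_{2t})$ is uniform and independent of $V_0$.

For a sequence $\bar x$ of $2t$ labels, write $F_{\bar x}(y)=\prod_{i=1}^{2t}F_k(x_i,y)$. Expanding the operators in \eqref{eq:power}, with $Y$ independent of the walk, we obtain
\begin{equation}\label{eq:walk}
\E\big[F_{\bar X}(Y)\,\ip{\psi_Y(V_0)}{\psi_Y(V_t)}\big]\ \ge\ \delta^{2t}.
\end{equation}

\emph{Step 2: two walks with the same endpoints.}
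Let $G(v,v',y)=\E[F_{\bar X}(y)\mid V_0=v,V_t=v']$. The inner product in \eqref{eq:walk} has absolute value at most $\mathbf 1[V_t\in\mathcal V]$. By Cauchy--Schwarz,
\[ \delta^{4t}\le\E\big[\mathbf 1[V_t\in\mathcal V]\,G(V_0,V_t,Y)^2\big]=\E\big[\mathbf 1[V_t\in\mathcal V]\,c(\bar X,\bar X')\big]. \]
Here $\bar X'$ is a conditionally independent copy of $\bar X$ given $(V_0,V_t)$, and $c(\bar x,\bar x')=\E_y[F_{\bar x}(y)F_{\bar x'}(y)]$.

For $j\le k$, let $S_j(\bar x)\subseteq\X$ consist of the elements that occur an odd number of times among the $j$th coordinates of $x_1,\dots,x_{2t}$. Call $\bar x$ and $\bar x'$ \emph{close} if $S_j(\bar x)=S_j(\bar x')$ for more than $k/2$ values of $j$. We have
\[ c(\bar x,\bar x')=\prod_{j=1}^k\ \E_{y\in\Y}\prod_{x\in S_j(\bar x)\triangle S_j(\bar x')}F(x,y). \]
Each symmetric difference has at most $4t\le w$ elements. So $|c(\bar x,\bar x')|\le2^{-\lambda k/2}$ unless the two sequences are close. Therefore
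\begin{equation}\label{eq:close}
\delta^{4t}\ \le\ 2^{-\lambda k/2}+\Pr[V_t\in\mathcal V,\ \bar X\text{ is close to }\bar X'].
\end{equation}

\emph{Step 3: close pairs are rare unless $M$ is large.}
Fix $S\subseteq\X$, and let $(\sigma_x)_{x\in\X}$ be independent uniform signs. Then
\[ \Pr[S_j(\bar X)=S]=\E_\sigma\Big[\Big(\frac1{|\X|}\sum_x\sigma_x\Big)^{2t}\prod_{x\in S}\sigma_x\Big]\le\Pr[S_j(\bar X)=\varnothing]. \]
If $S_j(\bar X)$ is empty, the $2t$ coordinates can be split into equal pairs. There are at most $(2t)^t$ pairings, so the last probability is at most $\kappa$. The sets $S_j(\bar X)$ are independent. Thus $\bar X$ is close to any fixed $\bar x'$ with probability at most $2^k\kappa^{k/2}$.

Write $\pi(\bar x'\mid v,v')$ for the law of the labels given the endpoints. The probability in \eqref{eq:close} equals
\[ \sum_v\sum_{v'\in\mathcal V}\sum_{\bar x'}\pi(\bar x'\mid v,v')\,\Pr[V_0=v,\ V_t=v',\ \bar X\text{ is close to }\bar x']. \]
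Drop the condition $V_t=v'$ in the last factor, and use the independence of $\bar X$ and $V_0$. The sum is then at most $M\,2^k\kappa^{k/2}$.

Finally, $8td+2\le\lambda$ gives $2^{-\lambda k/2}\le\delta^{4t}/2$. So \eqref{eq:close} yields $M\,2^k\kappa^{k/2}\ge\delta^{4t}/2$, that is,
\[ \log M\ \ge\ \frac{kt}2\log\frac{|\X|}{2t}-k-1-4tkd. \]
Since $4td\le\lambda/2-1$ and $k\ge1$, the lemma follows.
\end{proof}

We now show that a short Bob--Charlie link supplies the vectors that the lemma requires.

\begin{thm}\label{thm:tradeoff}
Let $F$ be $(w,2^{-\lambda})$-biased with $w\ge2$ and $\lambda>0$, and let $f(x,y)=(y,F(x,y))$. Consider a secure protocol for $f^k$ on uniform inputs, and define $\Delta$ by $H(M_{23})=k(\log|\Y|+\Delta)$. Then $\Delta\ge0$, and both $H(M_{31})$ and $H(M_{12})$ are at least $k\log|\X|$. Moreover, for every integer $t\ge1$ with $4t\le w$ and $8t(\Delta+1)+2\le\lambda$,
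\[ H(M_{31}),\ H(M_{12})\ \ge\ \frac k4\Big(t\log\frac{|\X|}{2t}-\lambda-2\Big). \]
\end{thm}

\begin{proof}
Any two distinct rows of $F$ agree in some column and disagree in another, since their product has bias less than 1. So $f^k$ is row-connected and in normal form. By Lemma~\ref{lem:structure}, $X$ is independent of $R$, independent of $A$, and determined by $(R,A)$. Hence $H(A)$ and $H(R)$ are at least $H(X)=k\log|\X|$.

Applying \eqref{eq:naive} to $f^k$ gives $0\le I(B;R,A)\le k\Delta$. The input $Y$ is independent of $(R,A)$ and is a function of $(R,B)$. It is also a function of $(A,B)$, because it is part of the output. It follows that $I(B;A\mid R,Y)=I(B;A\mid R)$ and $I(B;R\mid A,Y)=I(B;R\mid A)$. By Lemma~\ref{lem:info},
\begin{equation}\label{eq:excess}
I(B;A\mid R,Y)+I(B;R\mid A,Y)\ \le\ I(B;A\mid R)+I(B;R)\ \le\ k\Delta.
\end{equation}

Let $s(a,b)$ be the product of the $k$ signs in Charlie's output $\zeta(a,b)$. Define unit vectors, with coordinates indexed by $b$, by
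\[ \phi_y(r)=\big(\sqrt{p(b\mid r,y)}\big)_b,\qquad \psi_y(a)=\big(s(a,b)\sqrt{p(b\mid a,y)}\big)_b. \]
Suppose $p(r,a)>0$ and that coordinate $b$ is nonzero in both vectors. Then $p(r,b)$ and $p(a,b)$ are positive, and $\eta(r,b)=y$. Part 3 of Lemma~\ref{lem:structure} gives $s(a,b)=F_k(\xi(r,a),y)$. So all terms of the inner product have the same sign, and
\[ F_k(X,Y)\,\ip{\phi_Y(R)}{\psi_Y(A)}=J,\qquad\text{where}\quad J=\sum_b\sqrt{p(b\mid R,Y)\,p(b\mid A,Y)}\in[0,1]. \]
Apply Lemma~\ref{lem:overlap} with $P=p(\cdot\mid R,A,Y)$ and take expectations. By \eqref{eq:excess}, we get $\E[-\log J]\le k\Delta/2$.

Let $\mathcal V=\{a:p(a)\ge2^{-2H(A)}\}$. Then $|\mathcal V|\le2^{2H(A)}$, and $\Pr[A\in\mathcal V]\ge1/2$ by Markov's inequality. As $-\log J$ is nonnegative, $\E[-\log J\mid A\in\mathcal V]\le k\Delta$. Jensen's inequality now gives
\[ \E\big[J\,\mathbf 1[A\in\mathcal V]\big]\ \ge\ \tfrac12\,2^{-k\Delta}\ \ge\ 2^{-k(\Delta+1)}. \]
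Replace $\psi_y(a)$ by 0 for $a\notin\mathcal V$, and apply Lemma~\ref{lem:walk} with $(U,V)=(R,A)$ and $d=\Delta+1$. This proves the bound on $H(A)$. For $H(R)$, truncate $\phi_y$ in the same way and take $(U,V)=(A,R)$.
\end{proof}

\subsection{A Lower Bound for Boolean Functions}\label{sec:boolean}

The proof above needs Charlie to learn $y$, so that every step of the walk refers to the same column. A Boolean output does not provide this. We use the sign property of Lemma~\ref{lem:structure} in a different way, with one vector for each Alice--Bob transcript.

\begin{thm}\label{thm:boolean}
Let $n\ge3$ and $2^{-n}\le\varepsilon\le1/2$, and let $F$ be $\varepsilon$-non-malleable. For every secure protocol for $F$ and every input distribution,
\[ H(M_{31})+H(M_{23})\ \ge\ 2n+\tfrac13\log(1/\varepsilon)-6. \]
\end{thm}

\begin{proof}
Put $N=2^n$. Let $S$ be the set of inputs whose row is repeated, and let $\sigma$ send each of them to another input with the same row. Taking $\tau$ to be the identity on $\{0,1\}^n$ shows that $|S|\le\varepsilon N$. So $F$ has at least $N/2\ge4$ distinct rows, and likewise at least $N/2$ distinct columns. In particular it has a non-constant row and a non-constant column, so it is row- and column-connected. By Lemma~\ref{lem:structure}, $H(A)$ and $H(B)$ do not depend on the input distribution.

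We may therefore take $(X,Y)$ uniform on $\X\times\Y$, where $\X$ and $\Y$ contain one representative of each distinct row and column. The restricted function is in normal form. Define $\Delta=H(A,B)-\log(|\X||\Y|)$.

\emph{Step 1: two Alice--Bob transcripts are correlated.}
Define unit vectors, with coordinates indexed by $(a,b)$, by
\[ \Phi_r(a,b)=\sqrt{p(a\mid r)\,p(b\mid r)}\;F(\xi(r,a),\eta(r,b)),\qquad \Psi(a,b)=\sqrt{p(a,b)}\;\zeta(a,b). \]
By part 3 of Lemma~\ref{lem:structure}, $\ip{\Phi_r}{\Psi}=\sum_{a,b}\sqrt{p(a\mid r)p(b\mid r)p(a,b)}$. Also, by \eqref{eq:naive},
\[ I(A;B\mid R)+I(A,B;R)=H(A,B)-H(A\mid R,B)-H(B\mid R,A)\le\Delta. \]
Lemma~\ref{lem:overlap} with $P=p(\cdot,\cdot\mid r)$, followed by Jensen's inequality, gives $\E\ip{\Phi_R}{\Psi}\ge2^{-\Delta/2}$. If $R'$ is an independent copy of $R$, then
\begin{equation}\label{eq:two}
\E\ip{\Phi_R}{\Phi_{R'}}=\|\E\,\Phi_R\|^2\ \ge\ 2^{-\Delta}.
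\end{equation}

\emph{Step 2: non-malleability limits the correlation.}
Fix $r,r'$. For each $a$ that is possible with both, place weight $\sqrt{p(a\mid r)p(a\mid r')}$ on the pair $(\xi(r,a),\xi(r',a))$. Call the resulting measure $\mu$. Define $\nu$ on $\Y\times\Y$ in the same way, using $b$ and $\eta$. The total masses $|\mu|$ and $|\nu|$ are at most 1, and
\[ \ip{\Phi_r}{\Phi_{r'}}=\Lambda(\mu,\nu):=\sum_{x,x',y,y'}\mu(x,x')\,\nu(y,y')\,F(x,y)\,F(x',y'). \]

Let $K=\varepsilon^{-1/3}$. Call $a$ \emph{unbalanced} if $p(a\mid r)$ and $p(a\mid r')$ differ by a factor of more than $K^2$. Write $\mu=\mu_0+\mu_1+\mu_2$, where $\mu_0$ is the diagonal part, $\mu_1$ is the off-diagonal weight from unbalanced $a$, and $\mu_2$ is the rest. Write $\nu=\nu_1+\nu_2$, where $\nu_1$ is the weight from unbalanced $b$. An unbalanced $a$ has weight at most $(p(a\mid r)+p(a\mid r'))/K$. Hence $|\mu_1|,|\nu_1|\le2/K$, and
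\[ \Lambda(\mu,\nu)\ \le\ |\mu_0|+4/K+\Lambda(\mu_2,\nu_2). \]

Every other $a$ has weight at most $K\min\{p(a\mid r),p(a\mid r')\}$. Since $X$ is uniform given $R$, all row and column sums of $\mu_2$ are at most $K/|\X|$. Similarly, those of $\nu_2$ are at most $K/|\Y|$. A nonnegative matrix with row and column sums at most 1 is a convex combination of partial permutation matrices, by the Birkhoff--von Neumann theorem. For $(|\X|/K)\mu_2$, these partial permutations have no fixed points. Non-malleability therefore gives
\[ \Lambda(\mu_2,\nu_2)\ \le\ \frac{K^2}{|\X||\Y|}\,\varepsilon N^2\ \le\ 4K^2\varepsilon. \]

It remains to average $|\mu_0|$ over $r,r'$. Let $\mathcal R_{a,x}=\{r:p(r,a)>0,\ \xi(r,a)=x\}$. For fixed $a$ these sets are disjoint. By Cauchy--Schwarz and the independence of $A$ and $X$,
\[ \E|\mu_0|=\sum_{a,x}\Big(\sum_{r\in\mathcal R_{a,x}}p(r)\sqrt{p(a\mid r)}\Big)^2\le\sum_{a,x}\frac{p(a)}{|\X|}\sum_{r\in\mathcal R_{a,x}}p(r)\le\frac1{|\X|}\le\frac2N. \]

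Combining these estimates with \eqref{eq:two} gives $2^{-\Delta}\le2/N+8\varepsilon^{1/3}\le10\,\varepsilon^{1/3}$. The theorem follows, since $H(A)+H(B)\ge H(A,B)\ge2n-2+\Delta$.
\end{proof}

\subsection{A Trade-off for Conditional Disclosure of Secrets}\label{sec:cds}

Lemma~\ref{lem:walk} also applies to CDS. The walk is now on the shared randomness, and a step labelled $x$ resamples it while keeping Alice's message on input $x$ fixed. The proof is in Appendix~\ref{app:proofs}.

\begin{thm}\label{thm:cds}
Let $F$ be $(w,2^{-\lambda})$-biased. Consider a CDS scheme for $F$ with error at most $1/4$ and leakage at most $2^{-c_B-6}$. For every integer $t\ge1$ with $4t\le w$ and $8t(c_B+5)+2\le\lambda$,
\[ c_A+3c_B+16\ \ge\ \frac12\Big(t\log\frac{|\X|}{2t}-\lambda-2\Big). \]
\end{thm}

\section{Lower Bounds on Randomness}

Following \cite{DPP14}, we measure the randomness of a protocol by the entropy of the parties' views given the inputs. For a deterministic function this is $\rho=H(R,A,B\mid X,Y)$. The trade-off extends to this resource.

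\begin{cor}\label{cor:rand}
The lower bounds on $H(M_{12})$ in Theorem~\ref{thm:tradeoff} also hold for $\rho$, under the same hypotheses.
\end{cor}
\begin{proof}
By Lemma~\ref{lem:structure}, $R$ is independent of $(X,Y)$. So $\rho\ge H(R\mid X,Y)=H(R)$.
\end{proof}

\section{Application to Specific Functions}\label{sec:apps}

The protocols and the remaining proofs for this section are in Appendix~\ref{app:details}.

\paragraph{A Quadratic Trade-off for Quadratic Residuosity.}
Let $q\equiv3\pmod4$ be prime, let $\Q$ be the set of nonzero squares in $\F_q$, and let $n=\log|\Q|$. Let $\chi$ be the Legendre symbol. Since $-1$ is not a square, $x+y\ne0$ for all $x,y\in\Q$. Define
\[ \QR(x,y)=\big(y,\ \chi(x+y)\big),\qquad x,y\in\Q. \]

\begin{thm}\label{thm:qr}
Let $q$ be sufficiently large, let $k\ge1$, and let the inputs be uniform. Every secure protocol for $\QR^k$ has $H(M_{23})=k(n+\Delta)$ for some $\Delta\ge0$, and satisfies
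\[ H(M_{31}),\ H(M_{12}),\ \rho\ \ge\ k\cdot\frac{n^2}{120(\Delta+1)}. \]
There is a secure protocol with $\Delta=1$. There is another with $H(M_{31})\le k(n+2)$ and with $H(M_{12}),H(M_{23})\le k(2n+2)$.
\end{thm}

Thus each link, taken alone, can be held to $O(n)$ bits, and all three can be at once. But optimizing Bob's link makes the other two longer than their own optima by a factor $\Omega(n)$. So $\QR$ has no communication-ideal protocol, even up to an additive $o(n)$ on each link, and amortization does not help.

\paragraph{Tight Superlinear Bounds.}
Let $\Tr:\F_{2^n}\to\F_2$ be the trace. For $x\in\F_{2^n}\setminus\{0\}$ and $y\in\F_{2^n}$, define
\[ G_m(x,y)=(-1)^{\Tr\left(\sum_{j=1}^m(xy)^{2j-1}\right)},\qquad g_m(x,y)=\big(y,\ G_m(x,y)\big). \]

\begin{thm}\label{thm:bch}
Let $n$ be sufficiently large, $2\le m\le n$ and $k\ge1$, and let the inputs be uniform. Every secure protocol for $g_m^k$ with $H(M_{23})\le k(n+n/m)$ has
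\[ H(M_{31}),\ H(M_{12}),\ \rho\ \ge\ kmn/800. \]
There is a secure protocol with $H(M_{23})\le k(n+1)$ and $H(M_{31})=H(M_{12})=\rho=kmn$.
\end{thm}

\paragraph{Separating Secure and Insecure Computation for a Boolean Function.}
Without security, Charlie can compute any function of two $n$-bit inputs after receiving $2n$ bits. The explicit separation in \cite{DPP14} uses a function with a long output. One output bit is enough.

\begin{thm}\label{thm:explicit}
There are a constant $c>0$ and a polynomial-time computable family $F:\{0,1\}^n\times\{0,1\}^n\to\{\pm1\}$ such that, for all sufficiently large $n$, every secure protocol for $F$ satisfies
\[ H(M_{31})+H(M_{23})\ \ge\ (2+c)n \]
under every input distribution. In particular, $F$ has no communication-ideal protocol.
\end{thm}

\paragraph{A Superlinear Trade-off for CDS.}
The residuosity predicate has a perfect CDS scheme in which each party sends $n+O(1)$ bits. If one message is made sublinear, the other must become superlinear.

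\begin{thm}\label{thm:qrcds}
Let $q$ be sufficiently large. Consider a CDS scheme for the predicate $\chi(x+y)$ on $\Q\times\Q$ with $c_B\le n/100$, error at most $1/4$ and leakage at most $2^{-c_B-6}$. Then
\[ c_A\ \ge\ \frac{n^2}{75(c_B+5)}. \]
\end{thm}

\paragraph{Open Problems.}
Our walk stops after about $n/(\Delta+1)$ steps, when the correlation falls to the level of the bias. Is there a function for which an excess of $O(1)$ bits on one link forces superpolynomial communication on the others? Does a Boolean function exhibit the trade-off of Theorem~\ref{thm:qr}? Do Theorems~\ref{thm:tradeoff} and~\ref{thm:boolean} hold for statistical security? Our proofs use exact correctness through Lemma~\ref{lem:structure}. Finally, whether any function needs superlinear total communication remains open.

\appendix

\section{Proofs Omitted from Section~\ref{sec:lb}}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:structure}]
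1. The law of $R$ depends only on $x$, and also only on $y$, so it is constant. The law of $A$ depends only on $x$, and also only on $f(x,y)$. So two rows that share a value give the same law, and connectivity finishes the argument. The case of $B$ is symmetric.

2. Charlie's output is drawn given $(A,B)$ and is correct with probability 1. Hence any $(a,b)$ that can occur determines the value of $f$, and this defines $\zeta$.

Suppose that $(r,a)$ can occur both with input $x$ and with input $x'$. Then $\alpha_{x'}(r,a)>0$. Fix any $y$. By privacy against Alice, $P_{xy}(r,a)>0$, so $P_{xy}(r,a,b)>0$ for some $b$. By \eqref{eq:factor}, $P_{x'y}(r,a,b)>0$ as well. Thus $f(x,y)=\zeta(a,b)=f(x',y)$. This holds for every $y$, so $x=x'$. This defines $\xi$, and $\eta$ is obtained symmetrically.

3. Let $x=\xi(r,a)$ and $y=\eta(r,b)$. The three hypotheses give $\alpha_x(r,a)>0$, $\beta_y(r,b)>0$ and $\gamma(a,b)>0$. So $P_{xy}(r,a,b)>0$ by \eqref{eq:factor}, and $\zeta(a,b)=f(x,y)$.
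\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cds}]
Let $\omega$ consist of a uniform secret $s(\omega)$ and all the randomness of Alice and Bob. Write their messages as $a(x,\omega)$ and $b(y,\omega)$, and put $L=2^{c_B}$. The statistical distance between the laws of the messages for the two secrets is
\[ \Gamma(x,y)=\sum_{a,b}\Big|\E_\omega\big[s(\omega)\,\mathbf 1[a(x,\omega)=a,\ b(y,\omega)=b]\big]\Big|. \]
It is at least $1/2$ when $F(x,y)=1$, and at most $1/(64L)$ when $F(x,y)=-1$.

Draw $M=2^{c_A+3c_B+16}$ independent samples $\omega_1,\dots,\omega_M$. Define $\hat\Gamma\in[0,1]$ by replacing the expectation in $\Gamma$ with the sample average. For fixed $(x,y)$, the term for $(a,b)$ has expected error at most $\sqrt{p(a,b)/M}$. By Cauchy--Schwarz, these errors sum to at most $\sqrt{2^{c_A+c_B}/M}=1/(256L)$. So we can fix samples for which, with $(X,Y)$ uniform,
\[ \E\big|\hat\Gamma(X,Y)-\Gamma(X,Y)\big|\le\frac1{256L}. \]

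Let $U$ be uniform on $\{1,\dots,M\}$ and independent of $X$. Let $V$ be uniform among the indices $v$ with $a(X,\omega_v)=a(X,\omega_U)$. Given $X$, the index $V$ is also uniform on $\{1,\dots,M\}$. Define
\[ \phi_y(u)=\psi_y(u)=s(\omega_u)\,e_{b(y,\omega_u)}\in\mathbb R^L, \]
where the $e_b$ are the standard basis vectors.

Fix $(x,y)$. Let $\hat p(a)$ be the fraction of indices $u$ with $a(x,\omega_u)=a$, and let $z_a$ be the average of $\phi_y(u)$ over those indices. Then $\|z_a\|_1\le1$, and
\[ \hat\Gamma(x,y)=\sum_a\hat p(a)\|z_a\|_1,\qquad C(x,y):=\E\big[\ip{\phi_y(U)}{\psi_y(V)}\mid X=x\big]=\sum_a\hat p(a)\|z_a\|_2^2. \]
Since $\|z_a\|_1^2/L\le\|z_a\|_2^2\le\|z_a\|_1$, we have $\hat\Gamma^2/L\le C\le\hat\Gamma$. Also $\hat\Gamma^2\ge\Gamma^2-2|\hat\Gamma-\Gamma|$. Every row of $F$ has bias at most $2^{-\lambda}\le1/3$, so $\Pr[F(X,Y)=1]\ge1/3$. Therefore
\[ \E[F(X,Y)\,C(X,Y)]\ \ge\ \frac1L\Big(\frac13\cdot\frac14-\frac2{256L}\Big)-\frac1{64L}-\frac1{256L}\ \ge\ \frac1{32L}. \]
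Apply Lemma~\ref{lem:walk} with $k=1$ and $d=c_B+5$.
\end{proof}

\section{Details Omitted from Section~\ref{sec:apps}}\label{app:details}

We use two forms of Weil's bound \cite[Theorems 5.41 and 5.38]{LN97}. If $P$ is a monic squarefree polynomial of degree $e\ge1$ over $\F_q$, then $|\sum_u\chi(P(u))|\le(e-1)\sqrt q$. If $P$ has odd degree $e$ over $\F_{2^n}$, then $|\sum_u(-1)^{\Tr P(u)}|\le(e-1)2^{n/2}$.

In each protocol below, Alice receives nothing and Bob receives only randomness, so only privacy against Charlie needs checking. For $k$ instances, the protocol is repeated independently.

\subsection{Quadratic Residuosity}

Let $S\subseteq\Q$ be nonempty. The polynomials $u^2+x$ for $x\in S$ are distinct and irreducible, so their product is squarefree of degree $2|S|$. Each $y\in\Q$ has two square roots, and $u=0$ contributes one further term. Weil's bound gives
\[ \Big|\sum_{y\in\Q}\prod_{x\in S}\chi(x+y)\Big|\le\frac{(2|S|-1)\sqrt q+1}2\le|S|\sqrt q\le2|S|\,2^{n/2}. \]
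So for large $q$, the function $\chi(x+y)$ is $(n,2^{-\lambda})$-biased with $\lambda=0.4n+2$.

Suppose $1\le d\le n/20$, and let $t=\lfloor n/(20d)\rfloor$. Then $t\ge1$, $4t\le n$ and $8td+2\le\lambda$. For large $q$ we have $\log(2^n/2t)\ge0.9n$ and $\lambda+2\le0.5n$. Hence
\begin{equation}\label{eq:numbers}
t\log\frac{2^n}{2t}-\lambda-2\ \ge\ 0.045\,\frac{n^2}d-1.4n.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:qr}]
Let $h=\min\{H(M_{31}),H(M_{12})\}/k$ and $d=\Delta+1$. Theorem~\ref{thm:tradeoff} gives $h\ge n$, which suffices if $d>n/20$. Otherwise, that theorem and \eqref{eq:numbers} give $h\ge0.01125\,n^2/d-0.35n$. Using $n\le h$ once more, we get $1.35h\ge0.01125\,n^2/d$, that is, $h\ge n^2/(120d)$. Corollary~\ref{cor:rand} gives the bound on $\rho$.

In the first protocol, Alice sends a uniform table $\theta\in\{\pm1\}^\Q$ to Bob. She sends the table $(\theta(y')\chi(x+y'))_{y'\in\Q}$ to Charlie, and Bob sends him $y$ and $\theta(y)$. Charlie sees $y$, a uniform table, and one sign that is determined by these and the output. Here $\Delta=1$.

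The second protocol is the residuosity protocol of \cite{FKN94}, with $y$ appended. Alice sends uniform $u\in\Q$ and $v\in\F_q$ to Bob, and sends $ux+v$ to Charlie. Bob sends Charlie $y$ and $uy-v$. The first field element is uniform. The sum of the two is $u(x+y)$, which is independent of the first and is uniform among the elements with symbol $\chi(x+y)$. So the protocol is secure, and its costs are as stated because $\log q\le n+2$.
\end{proof}

Omitting $y$ from the second protocol gives a PSM protocol for $\chi(x+y)$. For the CDS scheme mentioned in Section~\ref{sec:apps}, the parties run it on $(x,y)$ if $s=1$, and on a fixed pair whose sum is not a square if $s=-1$.

\begin{proof}[Proof of Theorem~\ref{thm:qrcds}]
Let $d=c_B+5$. For large $q$ we have $d\le n/90$ and $3c_B+16\le0.04n$. Theorem~\ref{thm:cds} and \eqref{eq:numbers} give $c_A\ge0.0225\,n^2/d-0.74n$. Since $n\le n^2/(90d)$, this is at least $n^2/(75d)$.
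\end{proof}

\subsection{The Functions $g_m$}

\begin{proof}[Proof of Theorem~\ref{thm:bch}]
Let $S$ be a set of between 1 and $2m$ nonzero field elements, and put $s_i=\sum_{x\in S}x^i$. A Vandermonde determinant shows that $s_1,\dots,s_{2m}$ are not all zero. Since $s_{2i}=s_i^2$, some $s_i$ with odd $i<2m$ is nonzero. Now
\[ \prod_{x\in S}G_m(x,y)=(-1)^{\Tr\left(\sum_{j=1}^m s_{2j-1}\,y^{2j-1}\right)}, \]
and the polynomial in the exponent has odd degree less than $2m$. By Weil's bound, the bias is at most $2m\,2^{-n/2}$. So for large $n$, the function $G_m$ is $(2m,2^{-\lambda})$-biased with $\lambda=0.4n+2$.

Let $h=\min\{H(M_{31}),H(M_{12})\}/k$. If $m<40$, the bound $h\ge\log(2^n-1)$ of Theorem~\ref{thm:tradeoff} suffices. Otherwise take $t=\lfloor m/40\rfloor\ge m/80$. Since $\Delta+1\le2n/m$, the hypotheses of that theorem hold. For large $n$ it gives
\[ h\ge(0.9nt-0.5n)/4\ge nt/10\ge mn/800. \]
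Corollary~\ref{cor:rand} gives the bound on $\rho$.

For the protocol, Alice sends uniform $\theta_1,\dots,\theta_m\in\F_{2^n}$ to Bob, and sends $(x^{2j-1}+\theta_j)_{j\le m}$ to Charlie. Bob sends Charlie $y$ and $\Tr(\sum_j\theta_jy^{2j-1})$. Charlie recovers $G_m(x,y)$ by linearity of the trace. He sees $y$, a uniform vector, and one bit that is determined by these and the output.
\end{proof}

\subsection{The Explicit Boolean Function}

Two-source non-malleable extractors were defined in \cite{CG14}. We use the following case of \cite[Theorem 1.11]{Li23}, keeping one output bit. There is a polynomial-time function $\mathrm{Ext}:\{0,1\}^n\times\{0,1\}^n\to\{0,1\}$ with this property. Let $X,Y$ be independent, each with min-entropy at least $3n/4$. Let $\sigma,\tau$ be maps of $\{0,1\}^n$ to itself, at least one of which has no fixed point. Then
\[ \big(\mathrm{Ext}(X,Y),\ \mathrm{Ext}(\sigma(X),\tau(Y))\big) \]
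is within statistical distance $\varepsilon_0=2^{-\Omega(n)}$ of the pair in which the first entry is replaced by an independent uniform bit.

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Let $F=(-1)^{\mathrm{Ext}}$, and consider $S,T,\sigma,\tau$ as in the definition of non-malleability. If $S$ or $T$ has fewer than $2^{3n/4}$ elements, the sum in that definition has absolute value at most $2^{-n/4}2^{2n}$. Otherwise, extend $\sigma$ and $\tau$ to $\{0,1\}^n$ without adding fixed points, and take $X,Y$ uniform on $S,T$. The sum then has absolute value at most $2\varepsilon_0|S||T|$. So $F$ is $\varepsilon$-non-malleable with $\varepsilon=\max\{2^{-n/4},2\varepsilon_0\}=2^{-\Omega(n)}$. Theorem~\ref{thm:boolean} gives the lower bound.

For the last claim, recall the general protocol of \cite{FKN94}, with Bob's inputs identified with $\mathbb Z_{2^n}$. Alice sends Bob a uniform shift $j$ and a uniform table $\theta$ of signs. She sends Charlie the table whose entry in position $y'+j$ is $\theta(y')F(x,y')$. Bob sends Charlie $y+j$ and $\theta(y)$. This protocol is secure and has $H(M_{23})\le n+1$. Exchanging the roles of Alice and Bob gives a protocol with $H(M_{31})\le n+1$. A communication-ideal protocol would therefore have $H(M_{31})+H(M_{23})\le2n+2$, which contradicts the lower bound for large $n$.
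\end{proof}

\end{document}
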